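\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RSet}{\mathbb{R}}
\newcommand{\NSet}{\mathbb{N}}
\newcommand{\Tree}{\mathcal{T}}

\title{Arc Consistency for Semialgebraic Constraints:\\
Uncomputable with One Cycle, Universal with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Interval solvers enforce bounds consistency instead of arc consistency, which is regarded as impracticable on real domains. It is shown here what arc consistency computes, in exact arithmetic, on closed semialgebraic constraints with compact interval domains. The answer depends on the number of independent cycles in the network. Without cycles, two sweeps are known to suffice. With one cycle, every non-empty arc consistent closure still contains algebraic values, but no algorithm approximates its bounds, even for sums, products and squares. With two cycles, the domains obtained are exactly the effectively compact subsets of the line, and their emptiness is undecidable. If the number of cycles is unrestricted, all these sets arise from linear primitives together with any one primitive that can open a gap in an interval. Without such a primitive, arc consistency and bounds consistency coincide.
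\end{abstract}

\section{Introduction}\label{sec:introduction}

Arc consistency, which goes back to Waltz~\cite{Waltz} and Mackworth~\cite{Mackworth}, asks that every value of every variable have a support in each constraint on that variable. On finite domains it is obtained by deleting unsupported values until none is left. Davis~\cite{Davis} observed that on the reals this process may never stop. Hyv\"onen~\cite{Hyvonen} and Faltings~\cite{Faltings} met a second difficulty, namely that nonlinear constraints break the domains into more and more intervals. Solvers therefore settled for bounds consistency~\cite{Lhomme}, enforced on binary and ternary primitives by algorithms such as HC4~\cite{HC4}.

Goualard and Granvilliers~\cite{GG} analyzed HC4 by means of directional consistency~\cite{DechterPearl}. When no variable of a constraint is repeated, its primitives form a tree, and two sweeps are enough, as in Freuder's theorem on arc consistency~\cite{Freuder}. Each repetition adds a cycle to the tree. They set arc consistency itself aside as having no practical continuous counterpart in general.

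The strongest justification we know for this common view is due to Chabert, Trombettoni and Neveu~\cite{CTN}, who showed that the limit of propagation need not be a finite union of intervals. That rules out one data structure. It does not rule out computing the limit to any accuracy, as one can do for the Cantor set. One might even expect this to be possible: for polynomial constraints, arc consistency lies between bounds consistency and exact solving, and both are computable by quantifier elimination~\cite{Tarski}.

The contribution of this paper is to characterize the limit, called the \emph{closure}, and to find how many cycles it takes to lose the properties of trees. All statements concern closed semialgebraic constraints, compact interval domains and exact arithmetic.
\begin{itemize}
\item With one cycle, no algorithm approximates the bounds of the closure, even for satisfiable networks of sums, products and squares (Theorem~\ref{th:one}). If reciprocals and square roots are allowed, membership in the closure is undecidable for the decomposition of one fixed equation, in which a single variable is repeated and occurs twice (Corollary~\ref{cor:single}).
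\item With one cycle, every non-empty domain of the closure nevertheless contains an algebraic number (Theorem~\ref{th:algebraic}).
\item With two cycles, the domains of closures are \emph{exactly} the effectively compact sets, that is, the sets left when an algorithm removes open intervals from a compact interval. Their emptiness is undecidable (Theorem~\ref{th:two}). The construction uses one piecewise linear constraint of arity four.
\item With unrestricted cycles and linear primitives available, either no primitive can open a gap in an interval, and arc consistency is bounds consistency, or all effectively compact sets occur (Theorem~\ref{th:dichotomy}). Sums and products fall in the second case.
\end{itemize}

Several earlier works are related to ours. Bordeaux et al.~\cite{Bordeaux} proved that the fixed-point problem for bounds propagation on integers is NP-complete. Je\.z and Okhotin~\cite{JO14} showed that greatest solutions of equations over sets of natural numbers give all co-recursively enumerable sets, a discrete analogue of our characterization. The idea of simulating unions by sums is also found in their work~\cite{JO09}. Kurganskyy, Potapov and Sancho-Caparrini~\cite{KPS} simulated counter machines by nonlinear piecewise maps of one real variable. We borrow that idea in Theorem~\ref{th:one}, where the additional task is to fit the whole map in one cycle of primitives. Theorem~\ref{th:algebraic} ends with the classical distortion estimate of Denjoy and Schwartz~\cite{Schwartz}.

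Section~\ref{sec:definitions} collects the definitions and the facts we need on trees; networks with one cycle are studied in Section~\ref{sec:one}, first for undecidability and then for algebraic values; Section~\ref{sec:universal} gives the characterization; Section~\ref{sec:dichotomy} compares arc consistency with bounds consistency according to the primitives available; consequences and open questions are discussed in Section~\ref{sec:discussion}.

\section{Local Consistency Techniques for Continuous Problems}\label{sec:definitions}

Algebraic numbers are real in this paper, and semialgebraic sets are defined by polynomials with algebraic coefficients. Projections of such sets are semialgebraic and computable, and every non-empty one contains a point with algebraic coordinates~\cite{BCR,Tarski}.

A \emph{network} has finitely many variables and constraints. Each variable $x$ has a domain $D[x]$, which is a compact interval with algebraic bounds. Constants are variables whose domain is a point. Each constraint $C$ is a closed semialgebraic relation on a set $S[C]$ of distinct variables. To use a variable $x$ twice in a constraint, we introduce a \emph{copy} $x'$ and the constraint $x=x'$. The \emph{standard primitives} are $x+y=z$, $xy=z$ and $x^2=y$. The \emph{linear primitives} are $x+y=z$ and $y=ax$, with $a$ algebraic.

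The graph of a network joins each constraint to its variables. We assume it connected. The \emph{number of cycles} is the number of edges, minus the number of vertices, plus one. For the decomposition of one equation into primitives, this is the number of occurrences of variables in the equation minus the number of its distinct variables.

\begin{definition}[Arc consistency and bounds consistency]
Let $E$ be a family of sets $E[x]\subseteq D[x]$. The \emph{projection} $\Pi(C,E,x)$ is the set of values of $x$ in the tuples of $C$ whose components all lie in $E$. The family is \emph{arc consistent} if $\Pi(C,E,x)=E[x]$ for all $C$ and all $x\in S[C]$. A box, that is, a family of non-empty compact intervals, is \emph{bounds consistent} if each $\Pi(C,E,x)$ contains both bounds of $E[x]$.
\end{definition}

A union of arc consistent families is arc consistent. There is thus a greatest one, the \emph{closure}, which we always denote by $A$. By connectedness, either all the sets $A[x]$ are empty or none is.

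\begin{definition}[Effectively compact set]
A set $K\subseteq\RSet$ is \emph{effectively compact} if $K=[a,b]\setminus\bigcup_n I_n$, where $a<b$ are rational and $(I_n)$ is a computable sequence of possibly empty open intervals with rational bounds.
\end{definition}

\begin{proposition}[Limit of propagation]\label{prop:limit}
Let $D^0=D$ and
\[
D^{n+1}[x]=D^n[x]\cap\bigcap_{C\colon x\in S[C]}\Pi(C,D^n,x).
\]
Then $A[x]=\bigcap_nD^n[x]$, and this set is effectively compact.
\begin{proof}
By induction, $A$ is included in every $D^n$. Conversely, let $a\in\bigcap_nD^n[x]$ and $x\in S[C]$. The tuples of $C$ that lie in $D^n$ and give the value $a$ to $x$ form a decreasing sequence of non-empty compact sets. They have a common element, so $\bigcap_nD^n$ is arc consistent.

Each $D^n[x]$ is a computable finite union of closed intervals with algebraic bounds. We can therefore list the open rational intervals that miss some $D^n[x]$, and their union is the complement of $A[x]$.\qed
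\end{proof}
\end{proposition}

The next statement is Freuder's argument~\cite{Freuder}, in the form we need.

\begin{proposition}[Tree-shaped networks]\label{prop:tree}
Let $\Tree$ be a network without cycles, $X$ a non-empty set of its variables, and $C_\Tree$ the projection on $X$ of its set of solutions. A family $E$ on $X$ is arc consistent for the constraint $C_\Tree$ if and only if it extends to an arc consistent family of $\Tree$.
\begin{proof}
Suppose $E$ is arc consistent for $C_\Tree$. Take the solutions of $\Tree$ whose restriction to $X$ lies in $E$, and project them on each variable. This gives an arc consistent extension of $E$.

Conversely, take an arc consistent extension, $x\in X$ and $a\in E[x]$. Root the tree at $x$ and choose supports constraint by constraint, moving away from the root. This yields a solution within the extension in which $x=a$.\qed
\end{proof}
\end{proposition}

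In particular, without cycles $A[x]$ is the projection of the solution set, hence a computable finite union of intervals.

We call a constraint \emph{tree-definable} from given primitives if, within the domains of its variables, it equals $C_\Tree$ for a tree $\Tree$ of these primitives. Replacing the constraint by $\Tree$, with fresh inner variables, changes neither the closure on the old variables nor the number of cycles. Inner variables whose domain we do not specify receive a rational interval large enough for all their values.

\begin{lemma}[Unions of two intervals]\label{lem:two}
Every constraint $x\in[a,b]\cup[c,d]$ with algebraic $a\leq b<c\leq d$ is tree-definable from the linear primitives and $s\in\{0,1\}$.
\begin{proof}
Let $L=d-a$. Require $x\in[a,d]$ and $x=p+q$, where $q\in[0,L]$ and $p\in\{b-L,c\}$. The variable $p$ is an affine function of $s$.\qed
\end{proof}
\end{lemma}

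The lemma applies to the standard primitives, since $s\in\{0,1\}$ means $(2s-1)^2=1$. It uses only rational constants when $a,b,c,d$ are rational.

\section{Arc Consistency on Networks with One Cycle}\label{sec:one}

Consider a network with one cycle and a variable $z$ on that cycle. In one of the two constraints next to $z$ on the cycle, replace $z$ by a new variable $z'$ with the same domain. We obtain a tree $\Tree$. The projection of its solutions on $(z,z')$ is a compact semialgebraic set $G\subseteq\RSet^2$. We call the elements of $G$ \emph{steps}. A \emph{path} is a sequence of values whose consecutive pairs are steps.

\begin{proposition}[Closure on one cycle]\label{prop:cycle}
The set $A[z]$ consists of the values lying on a two-way infinite path. Every solution of $\Tree$ with $z,z'\in A[z]$ has all its values in the closure.
\begin{proof}
The arc consistent families of the network are those of $\Tree$ with $E[z]=E[z']$. By Prop.~\ref{prop:tree}, the possible sets $E[z]$ are those in which every element has a successor and a predecessor. This gives the first claim. The second follows from the extension constructed in the proof of Prop.~\ref{prop:tree}.\qed
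\end{proof}
\end{proposition}

\subsection{Encoding a Program in One Constraint Only}

A program must make case distinctions. The usual way to write one reads the argument twice, once to test it and once to transform it, and this creates a cycle. We first show how to avoid that.

A \emph{chain} is a binary relation obtained by composing operations of the following kinds:
\begin{itemize}
\item $z\mapsto z+s$ or $z\mapsto sz$, where $s$ is freely chosen among one or two rationals;
\item $z\mapsto z^2$, or $z\mapsto1/z$ on a compact set avoiding $0$;
\item restriction to a union of at most two compact rational intervals.
\end{itemize}
By Lemma~\ref{lem:two}, chains are tree-definable from the standard primitives.

\begin{lemma}[Case distinctions without cycles]\label{lem:chain}
Let $W_1<\dots<W_k$ be disjoint compact rational intervals. Let $g_1,\dots,g_k$ have rational coefficients and be either all non-constant affine maps, or all of the form $a_i+b_i/(z-p_i)$ with $b_i\neq0$ and $p_i\notin W_i$. Then the function with domain $\bigcup_iW_i$ that equals $g_i$ on $W_i$ is a chain.
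\begin{proof}
We first build a \emph{switch}, which applies a non-constant affine map $g$ on an interval $I$ and the identity on a disjoint interval $J$. Choose an interval $H$ containing $I\cup J$ and $g(I\cup J)$, and a rational $L$ greater than its length. Put $\tilde g=g+L$.

The relation sending $z$ to either $z$ or $\tilde g(z)$ is a chain. Indeed, with $s$ two-valued, it is $z+s$ if $\tilde g$ is a translation, and $p+s(z-p)$ if $\tilde g$ has the fixed point $p$. Restrict to $I\cup J$, apply this relation, and restrict to $\tilde g(I)\cup J$. Since $\tilde g$ is injective and sends $I\cup J$ outside $H$, the points of $I$ must move and those of $J$ must stay. Now add $s\in\{0,-L\}$ and restrict to $H$. This forces the subtraction of $L$ from exactly the points that moved, and completes the switch.

Suppose the $g_i$ are affine. Restrict to $\bigcup_iW_i$, one gap at a time. Choose $c$ so that all the intervals $g_j(W_j)+c$ lie to the right of $W_k$. For $i=1,\dots,k$, apply the switch with $I=W_i$ and $g=g_i+c$, taking for $J$ an interval to the right of $W_i$ that contains $W_{i+1},\dots,W_k$ and all the $g_j(W_j)+c$. Each point is moved exactly once. Finally, subtract $c$.

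In the other case, choose non-zero rationals $\kappa_i$ so that the intervals $\kappa_i(W_i-p_i)$ are disjoint. Apply $z\mapsto\kappa_i(z-p_i)$ piecewise, take the reciprocal, and apply $v\mapsto a_i+b_i\kappa_iv$ piecewise.\qed
\end{proof}
\end{lemma}

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that yields an integer, and halts if there is none. There is a fixed program for which halting on a given input is undecidable~\cite{Conway}.

\begin{theorem}[Uncomputability with one cycle]\label{th:one}
There is a computable sequence of satisfiable networks of standard primitives, each with rational initial bounds, one cycle and a variable $u$, such that $A[u]$ is always $\{0\}$ or $[0,1]$, and it is undecidable which.
\begin{proof}
Fix a program as above, and a common multiple $m\geq2$ of its denominators. The fraction applied to $N$ depends only on $N$ modulo $m$. Multiplying the input by an odd prime not dividing $m$ does not change the sequence of fractions applied. We may thus consider only runs in which all integers are at least $3$. Let $\mathcal I$ be the set of $i\in\{3,\dots,m+2\}$ to which some fraction applies, and let $r_i$ be the fraction applied. Put $r_0=1$.

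The function $h(z)=z/(1+z^2)$ increases from $0$ to $2/5$ on $[0,1/2]$. For $N\geq3$, let $z_N\in(0,1/2)$ be defined by $h(z_N)=1/N$, that is,
\begin{equation}\label{eq:code}
1/z_N=N-z_N.
\end{equation}
Define disjoint intervals $W_i$ and maps $\varphi_i\colon W_i\to[0,1/2]$ by
\begin{align*}
W_0&=\Bigl[0,\frac1{m+5/2}\Bigr], & \varphi_0(z)&=\frac z{1-mz},\\
W_i&=\Bigl[\frac1i,\frac1{i-1/2}\Bigr], & \varphi_i(z)&=i-\frac1z\qquad(i\in\mathcal I).
\end{align*}
Let $f$ be the function with domain $\bigcup_iW_i$ equal to $h(\varphi_i(z))/r_i$ on $W_i$.

\emph{The functions $h$ and $f$ are chains.} We have $h(z)=\nu(\lambda(z)^2)$, where
\[
\lambda(z)=\frac2{1+z}-1,\qquad \nu(v)=\frac1{1+v}-\frac12.
\]
This settles the case of $h$. Each $\lambda\circ\varphi_i$ is a fractional linear map sending $W_i$ into $[1/3,1]$. It is not affine, because $\varphi_i(\infty)$, which is $-1/m$ or $i$, differs from the pole $-1$ of $\lambda$. To compute $f$, apply $4^i\lambda\circ\varphi_i$ on $W_i$, square, and apply $v\mapsto\nu(16^{-i}v)/r_i$ on the disjoint intervals $16^i[1/9,1]$. Lemma~\ref{lem:chain} covers both piecewise maps.

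\emph{The cycle runs the program.} Join a variable $z$ with domain $[0,1/2]$ to one other variable by both chains. This creates one cycle, whose steps are the pairs $(z,z')$ with $f(z)=h(z')$. Each value has at most one successor, as $h$ is injective.

Follow the path from $z_N$. A step from a non-zero point of $W_0$ subtracts $m$ from $1/z$. By Eq.~\eqref{eq:code}, such steps are taken until $1/z=i-z_N$, where $3\leq i\leq m+2$ and $i\equiv N\pmod m$. If $i\notin\mathcal I$, both the path and the program stop. Otherwise $\varphi_i(z)=z_N$, so that $h(z')=1/(r_iN)$ and the next value is $z_{r_iN}$.

Moreover, $z_N$ always has the infinite past formed by the values $1/(N+jm-z_N)$ for $j\geq1$. By Prop.~\ref{prop:cycle},
\begin{equation}\label{eq:halting}
z_N\in A[z]\iff\text{the program does not halt on }N.
\end{equation}

\emph{Reading the answer.} Given $N$, attach to $z$ the tree-definable constraint $u\,(Nh(z)-1)=0$, with $D[u]=[0,1]$. The value $u=0$ supports every value of $z$, so $A[z]$ is unchanged. The network has a solution with $z=u=0$. A non-zero value of $u$ is supported by $z_N$ and by nothing else. Hence $A[u]=[0,1]$ if $z_N\in A[z]$, and $A[u]=\{0\}$ otherwise.\qed
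\end{proof}
\end{theorem}

\begin{corollary}[One variable occurring twice]\label{cor:single}
There is a fixed equation, built from rational constants, sums, products, reciprocals, squares and square roots, in which one variable $z$ occurs twice and all others once, with the following property. For its decomposition into primitives, with suitable rational domains, it is undecidable whether a given algebraic number belongs to $A[z]$.
\begin{proof}
Every operation of a chain is an expression in which the argument occurs once. The restrictions to $z\geq a$ and to $z\leq a$ are $a+(\sqrt{z-a})^2$ and $a-(\sqrt{a-z})^2$. To remove an interval $(c-\delta,c+\delta)$, compute $1/(z-c)$, restrict it to $[-1/\delta,1/\delta]$, take the reciprocal and add $c$. A two-valued constant is a fresh variable passed through such restrictions. Write $f(z)=h(z)$ in this way and apply Eq.~\eqref{eq:halting}.\qed
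\end{proof}
\end{corollary}

\subsection{Finding an Algebraic Value in the Closure}

One cycle can run any program, but it cannot produce every set. The next result excludes, for instance, the domain $\{\pi\}$.

\begin{theorem}[Algebraic values with one cycle]\label{th:algebraic}
In a network with one cycle and a non-empty closure, every $A[x]$ contains an algebraic number.
\begin{proof}
Call a step \emph{persistent} if it lies on a two-way infinite path. It is enough to find a persistent step with algebraic coordinates. Indeed, the solutions of $\Tree$ above it form a non-empty semialgebraic set, and Prop.~\ref{prop:cycle} applies to an algebraic point of that set.

Assume that there is no such step. Closed paths of a given length form a semialgebraic set, and their steps are persistent. Hence there is no closed path, and \emph{no path repeats a value}. We will also use the following consequence of compactness and diagonal extraction: if steps $e_k$ converge to $e$, and $e_k$ is preceded and followed by $k$ steps on some path, then $e$ is persistent.

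\emph{Reduction to smooth arcs.} Take an infinite path $(x_n)$, and let $\Lambda$ be the compact non-empty set of accumulation points of its steps. By diagonal extraction, each element of $\Lambda$ lies on a two-way infinite path with all its steps in $\Lambda$. In particular, $\Lambda$ contains no algebraic point.

The boundary of $G$ is compact and semialgebraic of dimension at most one. By cell decomposition~\cite{BCR}, it is a disjoint union of finitely many algebraic points and finitely many open arcs ending at these points. Each arc can be taken to be vertical, horizontal, or the graph of an analytic semialgebraic function $g_j$ whose derivative does not vanish.

Let $e$ be interior to $G$, or lie on a vertical or horizontal arc. Then $G\cap U$ is a Cartesian product for some small open rectangle $U$ around $e$. In the case of an arc, this holds because each of the two halves of $U$ lies entirely inside or entirely outside $G$. If $e$ were in $\Lambda$, then $U$ would contain two steps $(x_n,x_{n+1})$ and $(x_l,x_{l+1})$ with $n<l$. The pair $(x_l,x_{n+1})$ would be a step and would close a path.

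Thus $\Lambda$ lies in the graphs of the $g_j$, and by compactness it stays away from their ends. We can choose compact rational intervals $I_j$, inside the open domains of the $g_j$, such that
\[
\Lambda\subseteq G'=\bigcup_j\{(a,g_j(a))\mid a\in I_j\}\subseteq G.
\]
From now on, paths use only steps of $G'$.

\emph{A path along endpoints of gaps.} Let $F^+$ be the set of values with an infinite future, and $F^-$ the set of values with an infinite past. Both are compact, and there is a point $x\in F^+\cap F^-$. This intersection contains no rational number, since a step from a rational number is algebraic. So $x$ is not interior to both sets. Reversing all steps if necessary, we assume that it is not interior to $F^+$. In either direction, the ends of the arcs of $G'$ are algebraic points, and hence are not persistent.

By the compactness property above, there are therefore $L\in\NSet$ and $\delta>0$ with the following property:
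\begin{quote}
$(*)$ if a step $(a,g_j(a))$ is preceded by $L$ steps and followed by infinitely many, then $[a-\delta,a+\delta]\subseteq I_j$.
\end{quote}
This applies to all the steps in an infinite past of $x$. As the $g_j$ are local homeomorphisms, every value in some open interval around $x$ is preceded by $L$ steps. That interval meets both $F^+$ and its complement. It thus contains an endpoint $y_0\in F^+$ of a \emph{gap} $J_0$, by which we mean a connected component of $\RSet\setminus F^+$.

Take an infinite path from $y_0$, written $y_{n+1}=f_n(y_n)$, where each $f_n$ is some $g_j$ restricted to $I_j$. By $(*)$, $f_n$ is defined on $[y_n-\delta,y_n+\delta]$. It sends points outside $F^+$ to points outside $F^+$. By induction, each $y_n$ is an endpoint of a gap $J_n$, with
\[
f_n\bigl(J_n\cap[y_n-\delta,y_n+\delta]\bigr)\subseteq J_{n+1}.
\]
The $y_n$ are distinct, so each gap occurs at most twice in this sequence. The bounded gaps have finite total length. After discarding finitely many terms, we may therefore assume that $\sum_n|J_n|<\delta$. Then $f_n(J_n)\subseteq J_{n+1}$ for all $n$.

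\emph{The distortion estimate.} Let $c$ be a common Lipschitz constant of the functions $\log|g_j'|$ on the $I_j$. Put $H_n=f_{n-1}\circ\dots\circ f_0$, with $H_0$ the identity, and $d_n=|H_n'(y_0)|$. By the mean value theorem, $|H_n'(t)|\leq|J_n|/|J_0|$ for some $t\in J_0$. Since $|H_i(t)-y_i|\leq|J_i|$ for all $i$, the chain rule gives
\[
d_n\leq e^{c\delta}\,|J_n|/|J_0|.
\]
Hence $\sigma=\sum_nd_n$ is finite. Choose $\varepsilon>0$ with $2\sigma\varepsilon\leq\delta$ and $2c\sigma\varepsilon\leq\log2$.

We claim that every $H_n$ is defined on $V=[y_0-\varepsilon,y_0+\varepsilon]$ and satisfies $|H_n'|\leq2d_n$ there. This is clear for $n=0$. If it holds up to $n$, then $|H_i(t)-y_i|\leq2d_i\varepsilon\leq\delta$ for $t\in V$ and $i\leq n$. So $H_{n+1}$ is defined on $V$, and
\[
|H_{n+1}'(t)|\leq d_{n+1}\exp\Bigl(c\sum_{i\leq n}2d_i\varepsilon\Bigr)\leq2d_{n+1}.
\]
Every point of $V$ thus has an infinite future. This contradicts the fact that $y_0$ is an endpoint of a gap.\qed
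\end{proof}
\end{theorem}

\section{Arc Consistency and Effectively Compact Sets}\label{sec:universal}

In this section, we first describe every effectively compact set by inclusions between unknown sets. We then turn these inclusions into a network with two cycles.

\subsection{Inclusion Systems: a Language for Compact Sets}

\begin{definition}[Inclusion system]
An \emph{inclusion system} is a finite list of rules $X\subseteq T_1\cup\dots\cup T_r$ on unknown subsets of $[0,1]$. A \emph{basic} term $T_i$ is a compact rational interval, possibly a point, or $aY$ with $a>0$ rational and $Y$ an unknown. A \emph{multiplicative} system may also use terms $[a,b]\cdot Y$, with rational $0<a\leq b$. An \emph{additive} system may instead use terms $\frac12(Y+Z)$.
\end{definition}

Operations on sets are elementwise. All terms are monotone, so a system has a greatest solution, and we say that it \emph{defines} the components of that solution. Adding new unknowns with their rules does not change the sets already defined.

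\begin{lemma}[Counter machines]\label{lem:counter}
For every decidable $B\subseteq\NSet^2$, a system with basic terms and at most two rules per unknown defines $\{0\}\cup\{2^{-i}3^{-j}\mid(i,j)\in B\}$.
\begin{proof}
Take a counter machine~\cite{Minsky} with $r\geq2$ counters which, started in state $q_0$ on $(i,j,0,\dots,0)$, runs forever exactly when $(i,j)\in B$. Let $p_1=2,p_2=3,\dots,p_r$ be the first primes, and code the counter values $(c_k)$ by $\prod_kp_k^{-c_k}$. For $S\subseteq\{1,\dots,r\}$, the rule
\[
Z_S\subseteq\{0\}\cup\{1\}\cup\bigcup_{k\in S}p_k^{-1}Z_S
\]
defines $0$ together with the codes whose counters vanish outside $S$. Indeed, a positive element can be multiplied by primes only finitely often while staying in $[0,1]$, so it must reach $1$.

For each state $q$, take an unknown $X_q$, the rule $X_q\subseteq Z_{\{1,\dots,r\}}$, and a second rule:
\begin{itemize}
\item if $q$ halts, $X_q\subseteq\{0\}$;
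\item if $q$ increments counter $k$ and goes to $q'$, $X_q\subseteq p_kX_{q'}$;
\item if $q$ goes to $q'$ when counter $k$ is zero, and otherwise decrements it and goes to $q''$, $X_q\subseteq Y_q\cup p_k^{-1}X_{q''}$. The new unknown $Y_q$ has the rules $Y_q\subseteq X_{q'}$ and $Y_q\subseteq Z_{\{1,\dots,r\}\setminus\{k\}}$.
\end{itemize}
In the last case, a code with $c_k=0$ cannot use the second term, because its product with $p_k$ is not a code. The value $0$ satisfies every rule. For positive values, the rules say exactly that each configuration retained has a successor, which is also retained. Hence $X_q$ consists of $0$ and the codes from which the machine runs forever in state $q$. The rules $P\subseteq X_{q_0}$ and $P\subseteq Z_{\{1,2\}}$ define the required set.\qed
\end{proof}
\end{lemma}

These sets are countable. To reach arbitrary compact sets, we store the $n$-th forbidden interval at scale $4^{-n}$, and we test a candidate value at every scale.

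\begin{proposition}[Sets defined by inclusion systems]\label{prop:systems}
Let $K$ be effectively compact. Up to a rational affine bijection of the line, $K$ is defined by a multiplicative system with at most two rules per unknown, and also by an additive system. Both can be computed from a description of $K$.
\begin{proof}
We may assume that $K$ is obtained by removing intervals from $J=[4/5,9/10]$. The numbers $2^i3^{-j}$ with $i,j\in\NSet$ are dense in $(0,\infty)$, because $\log3/\log2$ is irrational. List the open intervals that have both bounds of this form in $[3/4,1]$ and lie inside one of the removed intervals. We obtain a computable sequence such that
\[
K=J\setminus\bigcup_{n\geq0}(\alpha_n,\beta_n),\qquad 3/4\leq\alpha_n\leq\beta_n\leq1.
\]
By inserting the empty interval $(1,1)$ often enough, we ensure that the sequence is infinite, and that $4^{-n}\alpha_n$ and $4^{-n}\beta_n$ have the form $2^{-i}3^{-j}$ with $i,j\in\NSet$. The intervals $4^{-n}[3/4,1]$ are disjoint, so we can decide which exponents occur. Lemma~\ref{lem:counter} then defines
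\[
P=\{0\}\cup\{4^{-n}\alpha_n\mid n\geq0\},\qquad Q=\{0\}\cup\{4^{-n}\beta_n\mid n\geq0\}.
\]
For any union of terms $T$ already defined, the rules $Y\subseteq T$ and $Y\subseteq4Y$ define the set of $y\in[0,1]$ such that $4^{-n}y\in T$ for all $n\geq0$. We use them with two choices of $T$.

\emph{Multiplicative system.} Take $T=[3/4,1]\cdot P\cup[1,4/3]\cdot Q$, and let $x\in J$. The elements of $T$ that come from $\alpha_i$ or $\beta_i$ lie in $4^{-i}[9/16,4/3]$, which contains $4^{-n}x$ only for $i=n$. Thus $4^{-n}x\in T$ if and only if $x\in[3\alpha_n/4,\alpha_n]\cup[\beta_n,4\beta_n/3]$. For $x\in J$, this means $x\notin(\alpha_n,\beta_n)$. The rules $X\subseteq Y$ and $X\subseteq J$ therefore define $K$.

\emph{Additive system.} The rules $U\subseteq[1/2,3/4]\cup\frac14U$ and $U'\subseteq[3/4,1]\cup\frac14U'$ define $\{0\}\cup\bigcup_n4^{-n}[1/2,3/4]$ and $\{0\}\cup\bigcup_n4^{-n}[3/4,1]$. Take
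\[
T=\tfrac12(P+U)\cup\tfrac12(Q+U'),\qquad\psi(x)=\tfrac12(x+3/4).
\]
Every non-zero element of $P$, $Q$, $U$ or $U'$ lies in $4^{-i}[1/2,1]$ for a unique $i$, which we call its scale. Let $x\in J$, and suppose that $4^{-n}(x+3/4)$ is a sum of two elements of these sets. Note that $5/4<x+3/4<2$. The upper bound excludes a summand of scale less than $n$. The lower bound then excludes a summand that is zero or has scale greater than $n$.

Both summands thus have scale $n$. So $4^{-n}\psi(x)\in T$ if and only if $x\in[\alpha_n-1/4,\alpha_n]\cup[\beta_n,\beta_n+1/4]$, which again means $x\notin(\alpha_n,\beta_n)$. The rules $X\subseteq Y$ and $X\subseteq\psi(J)$ define $\psi(K)$.\qed
\end{proof}
\end{proposition}

\subsection{Applying Inclusion Systems to Networks with Two Cycles}

A variable that fills three positions of a constraint needs a support in each of them. Two positions will check the two rules of an unknown. One difficulty remains: the output variable must take \emph{no} value outside $K$, so every tuple in use has to carry an element of $K$ as well.

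\begin{theorem}[Universality with two cycles]\label{th:two}
For $K\subseteq\RSet$, the following statements are equivalent:
\begin{enumerate}
\item $K$ is effectively compact;
\item $K=A[u]$ for a variable $u$ of some network;
\item $K=A[u]$ in a network with two cycles of the form
\[
x_1=x_2,\qquad x_2=x_3,\qquad C(x_1,x_2,x_3,u),
\]
where $C$ is a finite union of rational polytopes.
\end{enumerate}
The last network can be computed from a description of $K$, and emptiness of the closure is undecidable for such networks.
\begin{proof}
In view of Prop.~\ref{prop:limit}, it remains to deduce the third statement from the first. An affine change of $u$ can be absorbed in $C$. By Prop.~\ref{prop:systems}, we may assume that $K$ is the component $X_1$ of the greatest solution of a multiplicative system on $X_1,\dots,X_m$. By adding rules $X_i\subseteq[0,1]$, we give each unknown exactly two rules. We read $aY$ as $[a,a]\cdot Y$.

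Represent the element $a$ of $X_i$ by $2i+a$, a point of $W=\bigcup_{i=1}^m[2i,2i+1]$. For $p=1,2$, let $G_p\subseteq W^2$ consist of the following pairs, with $a,b\in[0,1]$:
\begin{itemize}
\item $(2i+a,2j+b)$, if the $p$-th rule of $X_i$ has a term $I\cdot X_j$ with $a\in I\cdot b$;
\item $(2i+a,2i+a)$, if that rule has a constant term containing $a$.
\end{itemize}
The solutions of the system correspond to the subsets of $W$ that contain a $G_1$-successor and a $G_2$-successor of each of their elements. Let $W^*$ be the greatest one. Then $W^*\cap[2,3]=K+2$.

Set $D[x_k]=[-2,2m+1]$ and $D[u]=[0,1]$. Let $C$ consist of the following tuples, for all $t\in[0,1]$:
\[
\begin{array}{c@{\qquad}c@{\quad}c@{\quad}c@{\quad}c@{\qquad}l}
 & x_1 & x_2 & x_3 & u & \\ \hline
\text{(a)} & w & t & w' & t & (w,w')\in G_1\\
\text{(b)} & t & w & w' & t & (w,w')\in G_2\\
\text{(c)} & t & t & v & t & v\in W\cup[-2,-1]\\
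\text{(d)} & t-2 & t & t & t & \\
\text{(e)} & t & t-2 & t+2 & t &
\end{array}
\]
This is a finite union of rational polytopes.

Let $E$ be the common domain of $x_1,x_2,x_3$ in the closure. An element of $E\cap W$ can be supported in the first position only by (a), and in the second only by (b). Hence $E\cap W\subseteq W^*$. An element $t\in E\cap[0,1]$ can be supported in the third position only by (d), so $t-2\in E$. That value can be supported in the second position only by (e), so $t+2\in E$, and therefore $t\in K$. In every tuple, $u$ equals one of the other components. It follows that $A[u]\subseteq K$.

Conversely, suppose $K\neq\emptyset$. Give the domain $W^*\cup K\cup(K-2)$ to each $x_k$, and the domain $K$ to $u$. The supports in the first, second and third positions are given by
\begin{itemize}
\item (a), (b) and (c) for $w\in W^*$, using any $t\in K$;
\item (e), (d) and (d) for $t\in K$;
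\item (d), (e) and (c) for $t-2$, where $t\in K$.
\end{itemize}
Each value of $u$ is supported by (d). This family is arc consistent, so $A[u]=K$.

Finally, given a Turing machine, remove $(-1,2)$ from $[0,1]$ if and when the machine halts. The closure of the resulting network is empty exactly when the machine halts.\qed
\end{proof}
\end{theorem}

By Theorem~\ref{th:algebraic}, two cycles cannot be replaced by one in this characterization.

\section{Theoretical Analysis of Arc vs.\ Bounds Consistency}\label{sec:dichotomy}

We now fix the primitives and let the network be arbitrary. A relation $C$ \emph{opens a gap} if, for some box $B$ and some variable $x$, the projection $\Pi(C,B,x)$ is neither empty nor an interval. For example, $xy=z$ opens a gap on $[-1,1]^2\times\{1\}$.

\begin{theorem}[Dichotomy on the primitives]\label{th:dichotomy}
Let $\Gamma$ be a set of closed semialgebraic relations that contains the linear primitives.
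\begin{enumerate}
\item If no relation of $\Gamma$ opens a gap, the closure of a network over $\Gamma$ is its greatest bounds consistent box, or is empty if there is none. It is computable and has algebraic bounds.
\item Otherwise, the domains of closures of networks over $\Gamma$ are exactly the effectively compact sets, and their emptiness is undecidable.
\end{enumerate}
The second conclusion also holds for networks of sums and products with rational initial bounds.
\begin{proof}
In the first case, all the sets $D^n[x]$ of Prop.~\ref{prop:limit} are intervals or empty, and so are the $A[x]$. A box is bounds consistent if and only if it is arc consistent, since its projections are intervals. Being the greatest bounds consistent box within $D$ is a first-order property of the bounds. Quantifier elimination decides whether this box exists and computes it.

In the second case, the boxes on which a given relation opens a gap form a semialgebraic set, so one of them has algebraic bounds. Let $(\alpha,\beta)$ be a bounded gap of the corresponding projection on $x$. Restricting $x$ to $[\alpha,\beta]$ defines the set $\{\alpha,\beta\}$. Hence $s\in\{0,1\}$ is tree-definable, and Lemma~\ref{lem:two} is available.

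Given an effectively compact $K$, take the additive system of Prop.~\ref{prop:systems}. By naming terms and partial unions, bring each rule to one of the four forms in the table below. Choose a rational $\omega>2$ with $a\omega>1$ for every coefficient $a$. Each unknown $X$ becomes a variable $x$ with domain $[0,\omega]$. Each rule becomes the constraint
\begin{equation}\label{eq:rule}
x=\omega\quad\text{or}\quad x=\ell\in[0,1],
\end{equation}
where copies of variables are used as needed and $\ell$ is as follows:
\[
\begin{array}{l@{\qquad}l}
\text{rule} & \ell\\ \hline
X\subseteq I & \text{a fresh variable with domain }I\\
X\subseteq aY & ay\\
X\subseteq\frac12(Y+Z) & \frac12(y+z)\\
X\subseteq Y\cup Z & y+z-\omega
\end{array}
\]

Every unknown has a rule, so an arc consistent family $E$ satisfies $E[x]\subseteq[0,1]\cup\{\omega\}$. In the second and third lines, $\ell\in[0,1]$ forces all arguments to differ from $\omega$. In the last line, it forces one argument to equal $\omega$ and the other to equal $\ell$. The sets $E[x]\cap[0,1]$ therefore solve the system.

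Conversely, every solution gives an arc consistent family with $E[x]=X\cup\{\omega\}$. The elements of $X$ are supported because the rule holds, and $x=\omega$ supports all values of the other variables.

Let $X$ be the unknown that defines the affine image $K'$ of $K$. Add a copy $x'$ of $x$ and the constraint $u=x+x'-\omega$, with $D[u]=[0,1]$. As for the union rule, $A[u]\subseteq K'$. If $K'\neq\emptyset$, the tuples $(u,x,x')=(t,t,\omega)$ and $(t,\omega,t)$ with $t\in K'$ support all the values concerned. Hence $A[u]=K'$, and linear primitives map $K'$ back to $K$. We keep only the connected component of $u$.

It remains to show that constraint~\eqref{eq:rule} is tree-definable. A tree of linear primitives computes $\ell$. Choose a rational $M\geq\omega$ that bounds $|\ell|$ on the domains, and require
\begin{align*}
&x\in[0,1]\cup\{\omega\}, && v=x+s, && s\in\{0,3M-\omega\},\\
&v\in[0,1]\cup\{3M\}, && v=\ell+s', && s'\in\{0\}\cup[2M,4M].
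\end{align*}
With Lemma~\ref{lem:two}, this is a tree. If $x\in[0,1]$, it forces $s=0$ and then $s'=0$, so it has a solution exactly when $x=\ell$. If $x=\omega$, it forces $v=3M$, and $s'=3M-\ell$ is allowed for every $\ell$.

The construction is effective, so undecidability follows as in Theorem~\ref{th:two}. With sums and products, the gap is $(-1,1)$ and every constant used is rational.\qed
\end{proof}
\end{theorem}

\section{Discussion}\label{sec:discussion}

The absence of repeated variables is the hypothesis under which Goualard and Granvilliers obtain bounds consistency in two sweeps. Corollary~\ref{cor:single} shows that, for arc consistency, the same hypothesis marks the limit of computability: one repetition is enough to lose it. Theorem~\ref{th:dichotomy} gives the corresponding limit in terms of primitives. Once linear primitives are present, the closure is computable on all networks only when it adds nothing to bounds consistency.

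The characterization also transfers to propagation the known properties of effectively compact sets~\cite{Weihrauch}. There is a fixed network of sums and products in which a domain of the closure is non-empty but contains no computable number. There is another in which the upper bound of a domain is not computable, so that the bounds produced by propagation converge at no computable rate. With floating-point bounds, propagation always stops. By Theorem~\ref{th:one}, however, no algorithm can choose from the input a precision that guarantees an error below $1/2$ on the bounds of the exact closure.

Two questions are left open. First, we do not know whether \emph{emptiness} of the closure is decidable with one cycle, since the networks of Theorem~\ref{th:one} are all satisfiable. Second, Theorem~\ref{th:two} uses a constraint that is not a primitive, while Theorem~\ref{th:dichotomy} does not bound the number of cycles. We have not determined the least number of cycles with which the standard primitives produce every effectively compact set.

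\end{document}
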